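# Robustness to Near-Brownian Noise against All Admissible Controls: An Exact Criterion and Sharp Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy designed for a Brownian model is often applied to a system whose noise is only close to Brownian. Pradhan, Selk and Yüksel proved that, when the noise converges in the rough paths topology, a near-optimal Lipschitz policy remains near optimal among policies with a fixed Lipschitz constant. Under their assumptions, we show that it remains near optimal among *all* admissible controls, in every model, if and only if the noise is asymptotically unpredictable. This holds for Wong–Zakai approximations, compactly supported mollifications and fractional Brownian motion. It fails for Karhunen–Loève approximations.

For Lipschitz running costs and smooth terminal costs, the Brownian optimal feedback, sampled finely enough, loses $O(|H-\frac12|)$ under fractional noise. It loses $O(\epsilon^{\gamma/2})$, for every $\gamma<1$, under the first two approximations at scale $\epsilon$. These bounds are squared for smooth control-affine problems with strongly convex cost, on a finite horizon or under a condition on the discount rate. Explicit models show that none of the exponents can be improved.

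## 1 Introduction

Controllers are usually computed from a model with white noise and then run on a plant whose disturbance is only approximately white. The resulting *regret* is the cost of the installed controller minus the least cost attainable on the plant. The robustness problem is to decide when the regret is small, and how small it is.

We consider the nominal model $dX=b(X,U)\,dt+\sigma(X)\circ dW$ and a true system in which a random rough path replaces $W$. Earlier work leaves three matters open.

- **The class of competitors.** Pradhan, Selk and Yüksel [PSY] pose the problem against all admissible controls in their Section 2.4. Their theorems cover every noise converging in the rough paths topology, but compare only with Markov policies whose Lipschitz constant is fixed in advance. Their Section 5.3 sketches an extension to adapted controls for Wong–Zakai noise, under a convergence hypothesis on conditional laws.

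- **The class of noises.** Kushner and Runggaldier [KR] obtain near optimality for wide-band noise by martingale methods. Flandoli, Guatteri, Pappalettera and Tessitore [FGPT] prove convergence of optimal costs for two-scale systems with a Wong–Zakai limit. These are sufficient conditions. That conditional laws matter is the theme of extended weak convergence [Al] and adapted Wasserstein distances [BBBE], and our condition is of that type.

- **The size of the loss.** No rate is given in [PSY]. Richard and Talay [RT] prove Lipschitz dependence on the Hurst parameter at $H=\frac12$ for scalar equations without control. Leon and Kara [LK] bound the loss caused by dependent noise in discrete time.

**Contributions.** We treat the discounted and finite horizon criteria, in any dimension and with multiplicative noise. Under the assumptions (A1)–(A4) of [PSY], Theorem 5.2 gives a necessary and sufficient condition for robustness against all admissible controls.

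Theorems 5.3 and 5.4 give rates, with the following consequences for the regret of the Brownian optimal feedback. The last column assumes a finite horizon or a discount rate above the constant $\alpha_0$ of (18).

| Noise | Regular costs (A5) | Strongly convex problems (A6) |
|---|---|---|
| Fractional, $H\to\frac12$ | $O(\lvert H-\frac12\rvert)$ | $O(\lvert H-\frac12\rvert^2)$ |
| Wong–Zakai, compact mollifier | $O(\epsilon^{\gamma/2})$, all $\gamma<1$ | $O(\epsilon^{\gamma})$, all $\gamma<1$ |
| Karhunen–Loève, Gaussian mollifier | need not tend to $0$ | need not tend to $0$ |

A discontinuous feedback is allowed and is applied by sampling. The endpoint $\gamma=1$ is reached when the value function is slightly smoother. Theorem 5.5 gives matching lower bounds. The last row shows that the goal in [PSY, Section 2.4] is unattainable for one of the four noises considered there, so some restriction on the competitors was necessary.

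The upper bounds take conditional expectations inside the sewing argument, an idea from Lê's stochastic sewing lemma [Le]. That quadratic growth squares an error is a familiar principle [BS]. The estimate needed to apply it here is Lemma 3.4.

## 2 Description of the Problem

### 2.1 True Model and Idealized Model

Fix $\beta\in(\frac13,\frac12)$. We write $f_{st}=f_t-f_s$ for paths and sum over repeated indices. A *noise* is a random geometric $\beta$-Hölder rough path $\boldsymbol\xi=(\xi,\mathbb X)$ over $\mathbb R^d$, with $\xi_0=0$, adapted to a filtration $(\mathcal F_t)$ satisfying the usual conditions. In particular,
$$\mathbb X_{st}-\mathbb X_{su}-\mathbb X_{ut}=\xi_{su}\otimes\xi_{ut},\qquad \mathbb X^{ij}_{st}+\mathbb X^{ji}_{st}=\xi^i_{st}\xi^j_{st}.\tag{1}$$
Put $\hat{\mathbb X}_{st}=\mathbb X_{st}-\frac12(t-s)\mathrm{Id}$ and $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$.

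**True model:**
$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,d\boldsymbol\xi_t,\qquad X_0=x.\tag{2}$$
The action space $\mathbb U$ is a compact metric space. An *admissible control* is any $(\mathcal F_t)$-progressive process with values in $\mathcal P(\mathbb U)$. Functions of the action are extended to $\mathcal P(\mathbb U)$ by integration.

**Idealized model:**
$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\circ dW_t,\tag{3}$$
with non-anticipative controls. Regarding the columns $\sigma_i$ as first order operators, its generator is $\mathcal L_\zeta=b(\cdot,\zeta)\cdot\nabla+\frac12\sigma_i\sigma_i$.

Let $c$ be the running cost and $G$ the terminal cost. The standing assumptions are those of [PSY].

- **(A1)** $\sigma\in C_b^3(\mathbb R^d;\mathbb R^{d\times d})$, and $b$ is Lipschitz on $\mathbb R^d\times\mathbb U$.
- **(A2)** $b$ is bounded.
- **(A3)** $\sigma\sigma^{\mathsf T}$ is uniformly positive definite.
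- **(A4)** $c$ and $G$ are bounded and continuous, and $c$ is locally Lipschitz in $x$ uniformly in $\zeta$.

The sign of $c$ is immaterial, since a constant can be added. Only the rates use the next two assumptions.

- **(A5)** $c$ is Lipschitz on $\mathbb R^d\times\mathbb U$, and $G\in C^3_b$.
- **(A6)** $\mathbb U\subset\mathbb R^m$ is convex, $b=b_0(x)+b_1(x)\zeta$, the functions $b_0,b_1,c$ are in $C_b^2$, $G\in C_b^4$, and $\nabla_\zeta^2c\ge2\kappa\,\mathrm{Id}$ for some $\kappa>0$.

### 2.2 Cost Evaluation Criteria

We treat together the **discounted cost** ($T=\infty$, $\alpha>0$, no terminal term) and the **finite horizon cost** ($T<\infty$, $\alpha=0$):
$$\mathcal J^\xi(x,U)=\mathbb E\Big[\int_0^Te^{-\alpha t}c(X_t,U_t)\,dt+e^{-\alpha T}G(X_T)\Big].$$
The value and the regret are
$$V^\xi(x)=\inf_{U\text{ admissible}}\mathcal J^\xi(x,U),\qquad \mathcal R^\xi(x,U)=\mathcal J^\xi(x,U)-V^\xi(x).$$
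For (3) we write $\mathcal J^W$ and $V^W$. A *Lipschitz policy* is a Lipschitz map $v(t,x)$ into $\mathbb U$, independent of $t$ in the discounted case. It is *$\delta$-optimal at $x$* if $\mathcal J^W(x,v)\le V^W(x)+\delta$.

We divide the horizon into windows $I_k=[t_k,t_{k+1}]$ of length $\ell$, where $\ell=1$ if $T=\infty$ and $\ell=T/\lceil T\rceil$ otherwise.

### 2.3 Optimal Policies of the Idealized Model

For $\gamma\in(0,1]$, let $\mathcal H^{2+\gamma}$ be the parabolic Hölder space of functions $f(t,x)$ such that:

- $f,\partial_tf,\nabla f,\nabla^2f$ are bounded;
- $\partial_tf$ and $\nabla^2f$ are $\gamma$-Hölder for the distance $|t-s|^{1/2}+|x-y|$;
- $\nabla f$ is $\frac{1+\gamma}2$-Hölder in $t$.

The HJB equation is
$$\min_{\zeta\in\mathbb U}\Lambda(t,x,\zeta)=0,\qquad \Lambda:=(\partial_t-\alpha+\mathcal L_\zeta)\psi+c(x,\zeta).\tag{4}$$
Here $\psi(T,\cdot)=G$ if $T<\infty$, and $\psi$ is independent of $t$ otherwise. A *selector* is a Borel map $v^*$ with $\Lambda(t,x,v^*(t,x))=0$ everywhere. The following facts are classical.

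**Theorem 2.1.** *Assume (A1)–(A5), and let $0<\gamma<1$. Then (4) has a solution $\psi\in\mathcal H^{2+\gamma}$, selectors exist, and $V^W=\psi(0,\cdot)$. For a Lipschitz policy $v$, the corresponding linear equation has a solution $\psi^v\in\mathcal H^{2+\gamma}$, and $\mathcal J^W(\cdot,v)=\psi^v(0,\cdot)$.*

*If (A6) also holds, then $\nabla\psi\in\mathcal H^{2+\gamma}$, the selector is unique and Lipschitz, and $\Lambda\ge\kappa|\zeta-v^*|^2$.*

*Proof.* For existence of bounded strong solutions and verification, see [ABG, Theorem 3.5.6] and [PSY, Section 2.3]. We recall how regularity follows from the linear estimates in [GT, Chapters 6 and 9] and [LSU, Chapter IV].

Inserting a selector makes (4) linear, with bounded lower order terms. The $W^{2,p}$ estimates on unit balls or cylinders, for large $p$, show that $\nabla\psi$ is bounded and uniformly $\gamma$-Hölder. So is $\mathsf h(x,\nabla\psi)$, where $\mathsf h(x,p)=\min_\zeta[b\cdot p+c]$. Schauder's estimate gives $\psi\in\mathcal H^{2+\gamma}$. The same argument applies to $\psi^v$.

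Under (A6), strong convexity gives the quadratic growth and a minimizer that is Lipschitz in $(x,p)$ for bounded $p$. By the envelope theorem, $\nabla\mathsf h$ is Lipschitz there. Differentiating (4) in $x$ and using Schauder's estimate again completes the proof. ∎

### 2.4 Problem Statement

Let $\boldsymbol\xi^n$ converge in law to Stratonovich Brownian motion in the rough paths topology. We ask when every $\delta$-optimal Lipschitz policy satisfies
$$\mathcal J^{\xi^n}(x,v)\le V^{\xi^n}(x)+2\delta\quad\text{for all large }n,\tag{5}$$
and how fast the regret of a selector tends to zero.

## 3 Supporting Results on Rough Paths

### 3.1 Background and Pathwise Estimates

Put $\sigma_{ij}=(\sigma_i\cdot\nabla)\sigma_j$, and let $a$ be bounded and measurable. Following Davie [Da], a path solves $dX=a\,dt+\sigma(X)\,d\boldsymbol\xi$ if
$$X^\natural_{st}:=X_{st}-\int_s^ta_r\,dr-\sigma_i(X_s)\xi^i_{st}-\sigma_{ij}(X_s)\mathbb X^{ij}_{st}=O(|t-s|^{3\beta}).\tag{6}$$
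For $\sigma\in C_b^3$ and a bounded drift that is measurable in time and uniformly Lipschitz in space, there is a unique solution [DFG, Appendix]. Thus (2) has a unique adapted solution for each admissible control and each Lipschitz policy.

Let $\mathcal D_n(J)$ be the partition of an interval $J$ into $2^n$ equal parts. If $B_{st}=O(|t-s|^{1+\nu})$ with $\nu>0$, telescoping gives
$$B_J=\sum_{n\ge0}\ \sum_{[s,t]\in\mathcal D_n(J)}(B_{st}-B_{su}-B_{ut}),\qquad u=\tfrac{s+t}2.\tag{7}$$
For $|J|\le1$ define
$$K_J=|J|^{\frac12-\beta}+\|\xi\|_{\beta;J}+\|\mathbb X\|_{2\beta;J}^{1/2},\qquad \rho_J=K_J|J|^\beta.$$
For $s<t$ in $J$, put $\rho=K_J|t-s|^\beta$. Then $|t-s|^{1/2}$, $|\xi_{st}|$ and $|\mathbb X_{st}|^{1/2}$ are all at most $\rho$. From now on, $\gamma\le1$ satisfies $(2+\gamma)\beta>1$.

Given a solution $X$ and a function $f$, set
$$Y^j_t=\sigma_jf(t,X_t),\qquad Y'^{\,ij}_t=\sigma_i\sigma_jf(t,X_t),\qquad R^j_{st}=Y^j_{st}-Y'^{\,ij}_s\xi^i_{st},$$
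$$A_{st}=Y_s^j\xi^j_{st}+Y'^{\,ij}_s\hat{\mathbb X}^{ij}_{st},$$
$$M_{st}=f(t,X_t)-f(s,X_s)-\int_s^t\big(\partial_t+a_r\cdot\nabla+\tfrac12\sigma_i\sigma_i\big)f(r,X_r)\,dr.$$
For Brownian noise, $M$ is a martingale increment. Our task is to bound its mean for other noises.

**Lemma 3.1.** *Let $X$ solve (6) on $J$, with values in a convex subset $O$ of a Euclidean space. Let $\sigma_i\in C_b^2(O)$, $f\in\mathcal H^{2+\gamma}(J\times O)$ and $w=\int_s^t|a_r|\,dr$. There are constants $C$ and $c_0\in(0,1]$, depending only on $\beta$, $\gamma$, the dimensions and these norms of $\sigma$ and $f$, such that:*

*(a) $|X_{st}|\le C(\rho+w)$ whenever $\rho\le c_0$;*

*(b) $|R_{st}|+\rho|Y'_{st}|\le C(\rho^{1+\gamma}+w)$ for all $s<t$ in $J$.*

*Moreover, $M_{st}-A_{st}=O(|t-s|^{(2+\gamma)\beta})$, with a constant that may depend on the path.*

*Proof.* Let $S_{st}=X_{st}-\sigma_i(X_s)\xi^i_{st}$. By (6), $Q=\sup_{\rho\le c_0}|S_{st}|/(\rho^2+w)$ is finite. By (1), $X^\natural_{st}-X^\natural_{su}-X^\natural_{ut}$ equals
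$$\big[\sigma_j(X_u)-\sigma_j(X_s)-\sigma_{ij}(X_s)\xi^i_{su}\big]\xi^j_{ut}+\big[\sigma_{ij}(X_u)-\sigma_{ij}(X_s)\big]\mathbb X^{ij}_{ut}.$$
The first bracket is at most $C(|S_{su}|+|X_{su}|^2\wedge|X_{su}|)\le C(\rho^2+|S_{su}|)$. The second is at most $C(\rho+|S_{su}|)$. For $\rho\le c_0$, the whole expression is therefore at most $C(1+Q)\rho(\rho^2+w)$.

Since $3\beta>1$ and $w$ is additive, (7) gives a bound of the same form for $X^\natural_{st}$. Hence $Q\le C+Cc_0(1+Q)$. For small $c_0$ this gives $Q\le C$, and (a) follows.

For $\rho\le c_0$, Taylor's formula gives
$$|R_{st}|\le C\big(\rho^{1+\gamma}+|S_{st}|+|X_{st}|^{1+\gamma}\wedge|X_{st}|\big),\qquad |Y'_{st}|\le C\big(1\wedge(\rho+w)^\gamma\big).$$
Considering $w\le\rho$ and $w>\rho$ separately yields (b). For $\rho>c_0$, the left side of (b) is at most $C(1+\rho)\le C'\rho^{1+\gamma}$.

For the last assertion, expand $f$ to first order in time and second order in space, and insert (6). By (1), the terms of second order in the noise add up to $Y'^{\,ij}_s\mathbb X^{ij}_{st}$. Freezing the derivatives of $f$ and $\sigma$ at $(s,X_s)$ in the time integral costs $O(|t-s|^{1+\gamma\beta})$. All other errors are $O(|t-s|^{(2+\gamma)\beta})$. ∎

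We use these bounds in the following form. On a window $I$, suppose that a number $N\ge0$ and a function $g\ge0$ satisfy
$$|Y_s|+|Y'_s|\le N,\qquad |R_{st}|+\rho|Y'_{st}|\le N\rho^{1+\gamma}+\int_s^tg_r\,dr\tag{8}$$
for every $J\subset I$ and all $s<t$ in $J$. Applying (7) to $M-A$ gives
$$M_J-A_J=\sum_{n\ge0}\ \sum_{[s,t]\in\mathcal D_n(J)}\big(R_{su}\xi_{ut}+Y'_{su}\hat{\mathbb X}_{ut}\big).\tag{9}$$
The sum of the absolute values of these terms is at most
$$C\Big(N\rho_J^{2+\gamma}+\rho_J\int_Jg_r\,dr\Big).\tag{10}$$

### 3.2 Estimates in the Mean

**Definition 3.2.** A noise is *$(\eta,\gamma)$-unpredictable* if one of the following holds.

**(P1)** We have $\|K_J\|_{18}\le L$ for $|J|\le1$. For some $\theta>1-(1+\gamma)\beta$ and all $0<t-s\le1$,
$$\|\mathbb E_s\xi_{st}\|_6\le\eta|t-s|^\theta,\qquad \|\mathbb E_s\hat{\mathbb X}_{st}\|_6\le\eta|t-s|^{\beta+\theta}.$$

**(P2)** We have $\|K_J\|_{18}\le L|J|^{\frac12-\beta}$ for $|J|\le1$, and $\eta=\epsilon^{\gamma/2}$ with $\epsilon\in(0,1]$. For any three consecutive points $s<u<t$ of $\epsilon\mathbb N_0$,
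$$\mathbb E_s\xi_{ut}=0,\qquad \mathbb E_s[\hat{\mathbb X}_{st}-\hat{\mathbb X}_{su}]=0.$$

Constants below may depend on the model, the criterion and $\beta,\gamma,\theta,L$. They do not depend on $x$, on the control, on $\eta$, or otherwise on the noise.

**Lemma 3.3.** *Let the noise be $(\eta,\gamma)$-unpredictable and let $X$ be adapted. If (8) holds on a window $I$ with random $N$ and $g$, not necessarily adapted, then*
$$|\mathbb EM_I|\le C\eta\Big(\|N\|_{3/2}+\int_I\|g_r\|_{3/2}\,dr\Big).$$

*Proof.* We may assume that the right side is finite. Then (10) is integrable, so expectations in (9) can be taken term by term.

Assume (P1), take $J=I$, and let $h=u-s$. Both $R_{su}$ and $Y'_{su}$ are $\mathcal F_u$-measurable, and $K_I\ge\ell^{1/2-\beta}$. Conditioning on $\mathcal F_u$ and using Hölder's inequality, we obtain
$$\big|\mathbb E[R_{su}\xi_{ut}+Y'_{su}\hat{\mathbb X}_{ut}]\big|\le C\eta h^\theta\Big(h^{(1+\gamma)\beta}\|NK_I^{1+\gamma}\|_{6/5}+\int_s^u\|g_r\|_{6/5}\,dr\Big).$$
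Here $\|NK_I^{1+\gamma}\|_{6/5}\le C\|N\|_{3/2}$. The sum over dyadic intervals converges because $(1+\gamma)\beta+\theta>1$ and $\theta>0$. Since also $|\mathbb EA_I|\le C\eta\|N\|_{3/2}$, the claim follows.

Assume (P2). For $J\subset I$ with $|J|\le2\epsilon$, we have $\|\rho_J\|_{18}\le C\sqrt\epsilon$. Hence $\mathbb E|A_J|\le C\sqrt\epsilon\,\|N\|_{3/2}$, and by (10),
$$\mathbb E|M_J-A_J|\le C\Big(\epsilon^{1+\gamma/2}\|N\|_{3/2}+\sqrt\epsilon\int_J\|g_r\|_{3/2}\,dr\Big).$$
For consecutive grid points $s<u<t$ in $I$, (P2) gives $\mathbb E[A_{st}-A_{su}]=0$. Therefore
$$\mathbb EM_{ut}=\mathbb E[M_{st}-A_{st}]-\mathbb E[M_{su}-A_{su}].$$
There are at most $1/\epsilon$ such cells $[u,t]$. They cover $I$ apart from at most two intervals of length at most $2\epsilon$. Adding the bounds proves the claim. ∎

The next lemma gains a second small factor when two trajectories are close. It needs no exponential moments of the noise.

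**Lemma 3.4.** *Let the noise be $(\eta,\gamma)$-unpredictable and $\sigma\in C_b^3$. Let $X,\bar X$ be adapted solutions whose drifts $a,\bar a$ are bounded by $\|b\|_\infty$, and put $\Delta_t=1\wedge|X_t-\bar X_t|$. Suppose $\Psi(t,x,y)$ vanishes for $x=y$, and $\Psi,\nabla_x\Psi$ have norm at most one in $\mathcal H^{2+\gamma}(I\times\mathbb R^{2d})$. Then the functional $M$ associated with $\Psi$ and the pair $(X,\bar X)$ satisfies*
$$|\mathbb EM_I|\le C\eta\Big(\mathbb E\int_I\big(\Delta_t^2+|a_t-\bar a_t|^2\big)dt\Big)^{1/2}.$$

*Proof.* Put $N=\sup_I\Delta$ and $g=|a-\bar a|$. We claim that, on every path, (8) holds with $CN$ and $Cg$, and
$$|\Delta_{st}|\le C\Big(N\rho+\int_s^tg_r\,dr\Big)\quad\text{if }\rho\le c_0.\tag{11}$$

If $N=0$, then $Y=Y'=0$, because the vector fields $(\sigma_i(x),\sigma_i(y))$ are tangent to the diagonal. If $N=1$, apply Lemma 3.1 to the pair and use $t-s\le\rho\wedge\rho^{1+\gamma}$.

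If $0<N<1$, make the linear change of variables $(y,z)=(\bar X,(X-\bar X)/N)$, which preserves (6). The new path lies in the convex set $\{|z|\le1\}$. Its vector fields are
$$\Big(\sigma_i(y),\ \int_0^1D\sigma_i(y+rNz)z\,dr\Big),$$
and its drift is at most $\|b\|_\infty+g/N$. The function $\Psi/N$ becomes
$$z\cdot\int_0^1\nabla_x\Psi(t,y+rNz,y)\,dr.$$
On $\{|z|\le1\}$, the vector fields are bounded in $C_b^2$ and this function is bounded in $\mathcal H^{2+\gamma}$, uniformly in $N$. Apply Lemma 3.1 and multiply by $N$. This proves the claim.

Let $c_1=c_0\wedge\frac1{2C}$, with $C$ from (11). Choose $J\subset I$ of length $\ell\wedge(c_1/K_I)^{1/\beta}$ containing a maximum point of $\Delta$. For $t\in J$, (11) gives $N\le\Delta_t+N/2+C\int_Ig$. Averaging over $J$ and using $1/\beta<3$, we get
$$N\le C(1+K_I^3)\int_I(\Delta_t+g_t)\,dt.$$
Hence $\|N\|_{3/2}\le C\|1+K_I^3\|_6\,\|\int_I(\Delta+g)\|_2$. Now apply Lemma 3.3. ∎

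## 4 Noise Processes and Their Predictability

**Definition 4.1.** A sequence of noises, each with its own filtration, is *asymptotically unpredictable* if
$$\mathbb E\Big|\mathbb E_s\big[e^{i\lambda\cdot\xi^n_{st}}\big]-e^{-|\lambda|^2(t-s)/2}\Big|\longrightarrow0\tag{12}$$
for all $\lambda\in\mathbb R^d$ and all finite $0\le s<t\le T$.

The examples below are centered Gaussian processes with their canonical lifts and, unless stated otherwise, their augmented natural filtrations. Their conditional laws are Gaussian with deterministic covariance. Given convergence in law to Brownian motion, Definition 4.1 is therefore equivalent to $\|\mathbb E_s\xi^n_{st}\|_2\to0$ for all $s<t$.

The noises of Sections 4.1–4.3 converge in law to Stratonovich Brownian motion in the rough paths topology; see [FV, Chapter 15] and [PSY, Section 4].

### 4.1 Wong–Zakai and Mollified Approximations

The Wong–Zakai noise interpolates $W$ linearly on $\epsilon\mathbb N_0$. The mollified noise has derivative $\dot\xi_t=\int\epsilon^{-1}\phi((t-r)/\epsilon)\,dW_r$, where $W$ is two-sided and $\phi$ is a smooth probability density supported in $[-\frac12,\frac12]$.

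**Proposition 4.2.** *Both noises satisfy (P2), with $L$ independent of $\epsilon$. Both are asymptotically unpredictable as $\epsilon\to0$.*

*Proof.* Write $\mathbb E[\dot\xi_{r'}\otimes\dot\xi_r]=k(r,r')\,\mathrm{Id}$. In both cases $k\ge0$, $\int k(r,r')\,dr'\le1$, and $k=0$ for $|r-r'|\ge\epsilon$. So the covariance has $1$-variation at most $t-s$ on $[s,t]^2$. For Gaussian processes with independent components, this bounds every moment of $K_{[0,1]}$ [FH, Theorem 10.4]. Brownian rescaling of $J$ to $[0,1]$ preserves the covariance bound, and gives the required bound on $K_J$.

Let $s<u<t$ be consecutive grid points. For $r>u$, the variable $\dot\xi_r$ is uncorrelated with the noise up to a time slightly after $s$. Gaussian conditioning gives $\mathbb E_s\dot\xi_r=0$ and $\mathbb E_s[\dot\xi_{r'}\otimes\dot\xi_r]=k(r,r')\,\mathrm{Id}$. Thus
$$\mathbb E_s[\mathbb X_{st}-\mathbb X_{su}]=\int_u^t\!\int_s^rk(r,r')\,dr'\,dr\ \mathrm{Id}=\tfrac\epsilon2\,\mathrm{Id}.$$
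For the last equality, $k=1/\epsilon$ within a Wong–Zakai cell and $k=0$ across cells. For the mollified noise, $k$ is an even function of $r-r'$ with integral one.

Finally, $\|\mathbb E_s\xi_{st}\|_2\le\sqrt{d\epsilon}$ for arbitrary $s<t$. ∎

### 4.2 Fractional Brownian Motion

**Proposition 4.3.** *Let $|H-\frac12|\le\frac1{20}$, $\beta=\frac25$, $\theta=\frac14$ and $\gamma\in(\frac78,1]$. Fractional Brownian motion satisfies (P1) with $\eta=C|H-\frac12|$, where $C$ and $L$ are independent of $H$. It is asymptotically unpredictable as $H\to\frac12$.*

*Proof.* For $i\ne j$, $\mathbb X^{ij}_{01}$ is the $L^2$ limit of its dyadic Riemann sums. The correlations of unit increments at lag $m$ are $O(m^{2H-2})$, so they are square summable uniformly in $H$. Consecutive Riemann sums therefore differ by at most $C2^{n(1-4H)/2}$ in $L^2$. Scaling and equivalence of moments in Wiener chaos give $\|\mathbb X_{st}\|_q\le C_q|t-s|^{2H}$. Kolmogorov's criterion for rough paths [FH, Theorem 3.1] then bounds $\|K_J\|_{18}$.

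Use the representation
$$\xi_t=c_H\int_{-\infty}^t\big[(t-r)^{H-\frac12}-(-r)_+^{H-\frac12}\big]dB_r.$$
By Jensen's inequality we may condition on the larger filtration of $B$, and by stationarity we may take $s=0$. The path $m_r=\mathbb E_0\xi_r$ satisfies
$$\dot m_r=c_H(H-\tfrac12)\int_{-\infty}^0(r-r')^{H-\frac32}dB_{r'},\qquad \|\dot m_r\|_{12}\le C|H-\tfrac12|\,r^{H-1}.$$
Hence $\|m_h\|_{12}\le C|H-\frac12|h^H$ for all $h>0$. This gives the first bound in (P1) and asymptotic unpredictability.

Conditional independence of the components, applied to the Riemann sums, gives $\mathbb E_0\mathbb X^{ij}_{0h}=\int_0^hm^i_r\dot m^j_r\,dr$ for $i\neq j$. Each diagonal entry has conditional mean $\frac12\big(h^{2H}+(m^i_h)^2-\mathbb E(m^i_h)^2\big)$. For $h\le1$ it follows that
$$\|\mathbb E_0\hat{\mathbb X}_{0h}\|_6\le C(H-\tfrac12)^2h^{2H}+C|h^{2H}-h|\le C|H-\tfrac12|\,h^{\beta+\theta}.\qquad∎$$

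### 4.3 Karhunen–Loève and Other Analytic Approximations

The Karhunen–Loève noise is the $n$-th partial sum of the sine expansion of $W$ on $[0,1]$. On longer horizons we concatenate independent copies.

**Proposition 4.4.** *For the Karhunen–Loève noise, and for mollification by a Gaussian density, (12) fails along every subsequence, for every $\lambda\ne0$.*

*Proof.* The paths are real analytic on $[0,1]$. For $0<s<t\le T\wedge1$, the increment $\xi_{st}$ is therefore $\mathcal F_s$-measurable. The conditional expectation in (12) has modulus one. ∎

### 4.4 Gaussian Noise with Stationary Increments

Let $\xi^n$ be defined on $\mathbb R$, with i.i.d. centered Gaussian components having stationary increments and spectral density $f_n$. We normalize so that white noise has density $1$. Here $\mathcal F_t$ is generated by all increments before $t$, including those at negative times.

**Proposition 4.5.** *Let $T=\infty$, and let $\xi^n$ converge in law to Brownian motion, locally uniformly. The sequence is asymptotically unpredictable if and only if*
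$$\int_{\mathbb R}\frac{\log f_n(\omega)}{1+\omega^2}\,d\omega\longrightarrow0.$$
*In particular, band-limited noise never is.*

*Proof.* Consider one component, and put $O_s=\int_s^\infty e^{s-r}\xi^n_{sr}\,dr$. Tightness, Gaussianity and stationarity give $\|\xi^n_r\|_2\le C(1+r)$. Hence $\mathbb EO_0^2\to\frac12$.

Szegő's prediction theorem, transferred to the line by the Cayley transform [DM, Chapter 4], states that
$$\mathbb E|O_0-\mathbb E_0O_0|^2=\frac12\exp\Big(\frac1\pi\int\frac{\log f_n(\omega)}{1+\omega^2}\,d\omega\Big).$$
So the stated condition is equivalent to $\|\mathbb E_0O_0\|_2\to0$.

If $\|\mathbb E_0\xi^n_r\|_2\to0$ for all $r$, this follows by dominated convergence. Conversely, $\xi_t^n=O_0-O_t+\int_0^tO_s\,ds$, and $\|\mathbb E_0O_s\|_2\le\|\mathbb E_sO_s\|_2=\|\mathbb E_0O_0\|_2$. ∎

## 5 Main Results

For $f\in\mathcal H^{2+\gamma}$ and an admissible $U$, let $D(f,U)=\sum_k\mathbb EM_{I_k}$, where $M$ is associated with $e^{-\alpha t}f$ and the solution of (2). The series converges because $|M_{I_k}|\le Ce^{-\alpha t_k}$. Under (A1)–(A5), the equations for $\psi$ and $\psi^v$ give
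$$\mathcal J^\xi(x,U)=V^W(x)+\mathbb E\int_0^Te^{-\alpha t}\Lambda(t,X_t,U_t)\,dt+D(\psi,U),\tag{13}$$
$$\mathcal J^\xi(x,v)=\mathcal J^W(x,v)+D(\psi^v,v).\tag{14}$$

### 5.1 General Robustness Theorem

We first construct models in which predictability can be turned into a gain. For $\lambda\ne0$ and $\kappa\in\{0,1\}$, put $p=\alpha+|\lambda|^2/2$. The model $\mathsf M(\lambda,\kappa)$ has
$$\mathbb U=[-1,1],\qquad \sigma=\mathrm{Id},\qquad b=\zeta\lambda/|\lambda|^2,\qquad G=\cos(\lambda\cdot x),$$
$$c=p\cos(\lambda\cdot x)+\zeta\sin(\lambda\cdot x)+\kappa\zeta^2.$$
It satisfies (A1)–(A5), and also (A6) if $\kappa=1$. Substitution in (4) gives $\psi=\cos(\lambda\cdot x)$ and $\Lambda=\kappa\zeta^2$. Thus $v^*\equiv0$ is optimal for Brownian noise.

Let $\bar{\mathcal R}^\xi$ be the average of $\mathcal R^\xi(y\lambda/|\lambda|^2,0)$ over $y\in[0,2\pi]$. Define the bounded processes
$$P_t=e^{-\alpha t+i\lambda\cdot\xi_t},\qquad Z_t=P_t+p\int_0^tP_r\,dr,\qquad \Gamma_t=\mathbb E_tZ_T-Z_t,$$
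with $P_\infty=0$ and $\Gamma$ right continuous.

**Proposition 5.1.** *In $\mathsf M(\lambda,\kappa)$, every noise satisfies*
$$\bar{\mathcal R}^\xi\ge c_2\int_0^Te^{-t}\,\mathbb E|\Gamma_t|^{1+\kappa}\,dt,\qquad c_2=c_2(\lambda,\alpha,T)>0.\tag{15}$$
*If $\xi^n$ converges in law to Brownian motion and $\bar{\mathcal R}^{\xi^n}\to0$, then (12) holds for this $\lambda$.*

*Proof.* For a $[-1,1]$-valued control, let $\Theta_t=y+\int_0^tU_r\,dr$, so that $\lambda\cdot X_t=\Theta_t+\lambda\cdot\xi_t$. Integrate the derivative of $e^{i\Theta_t}\big(P_T+p\int_t^TP_r\,dr\big)$ over $[0,T]$. This shows that the pathwise cost is
$$\mathrm{Re}[e^{iy}Z_T]-\int_0^T\Big(U_t\,\mathrm{Im}\big[e^{i\Theta_t}(Z_T-Z_t)\big]-\kappa e^{-\alpha t}U_t^2\Big)dt.$$
Consequently
$$\mathcal J^\xi(x,0)-\mathcal J^\xi(x,U)=\mathbb E\int_0^T\Big(U_t\,\mathrm{Im}[e^{i\Theta_t}\Gamma_t]-\kappa e^{-\alpha t}U_t^2\Big)dt.\tag{16}$$

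Let $B\ge2$ be a deterministic bound for $|\Gamma|$. Put $z_t=\Gamma_t|\Gamma_t|^{\kappa-1}/B$, with $z_t=0$ when $\Gamma_t=0$. The equation
$$\dot\Theta_t=U_t=\mathrm{Im}[e^{i\Theta_t}z_t],\qquad\Theta_0=y,$$
defines an admissible control. For this control, the integrand in (16) is at least $\frac1{2B}|\Gamma_t|^{1+\kappa}\sin^2(\Theta_t+\arg\Gamma_t)$.

The map $y\mapsto\Theta_t$ commutes with translation by $2\pi$, and $0<\partial_y\Theta_t\le e^t$. A change of variables gives $\int_0^{2\pi}\sin^2(\Theta_t+\varphi)\,dy\ge\pi e^{-t}$ for every $\varphi$. Since $\Gamma$ does not depend on $y$, (15) follows.

For the second assertion, write $\Gamma_s=\mathbb E_s\Gamma_r+\mathbb E_sZ_{sr}$ and average over $r\in[s,s+\tau]$. By (15) and convergence in law, $\limsup_n\mathbb E|\Gamma^n_s|\le C\sqrt\tau$ for small $\tau$. Hence $\mathbb E|\Gamma_s^n|\to0$ for every $s$, and so $\mathbb E|\mathbb E_sZ^n_{sr}|\to0$ for $s<r$. Now take $\mathbb E_s$ in the identity
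$$e^{pt}P_t-e^{ps}P_s=e^{pt}Z_{st}-p\int_s^te^{pr}Z_{sr}\,dr.$$
Since $e^{pt}P_t=e^{|\lambda|^2t/2+i\lambda\cdot\xi_t}$, this gives (12). ∎

**Theorem 5.2.** *Fix either cost criterion. Let $\boldsymbol\xi^n$ converge in law to Stratonovich Brownian motion in the $\beta$-Hölder rough paths topology, on each bounded subinterval of the horizon. The following are equivalent.*

*(i) The sequence is asymptotically unpredictable.*

*(ii) For every model satisfying (A1)–(A4) and every $x$, $V^{\xi^n}(x)\to V^W(x)$.*

*(iii) For every such model, every $x$ and every $\delta>0$, each Lipschitz policy that is $\delta$-optimal at $x$ satisfies (5).*

*Proof.* In $\mathsf M(\lambda,0)$, convergence in law gives $\mathcal J^{\xi^n}(x,0)\to V^W(x)$. So either (ii) or (iii) implies $\mathcal R^{\xi^n}(x,0)\to0$ for every $x$. Bounded convergence and Proposition 5.1 give (i).

Conversely, assume (i), and suppose first that (A5) holds. By (13) and (14), it suffices to prove
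$$\sup_U|D^n(f,U)|\to0\qquad\text{for }f\in\mathcal H^{2+\gamma},\tag{17}$$
and to exhibit controls for which the integral in (13) is small uniformly in $n$.

*Step 1: proof of (17).* By dominated convergence it is enough to treat one window $I$. Take any sequence of controls, and let $S^n_m=\sum_{J\in\mathcal D_m(I)}A^n_J$. Lemma 3.1 and (10) give
$$|M^n_I-S_m^n|\le C(1+K_I^n)^3\,2^{-m\nu},\qquad \nu=(2+\gamma)\beta-1>0.$$

Fix $m$. The values of $(Y^n,Y'^n)$ at the partition points are bounded. Along a further subsequence of any subsequence, they converge in law jointly with $\boldsymbol\xi^n$. In the limit, let $\mathcal G_s$ be generated by $W$ and these values up to time $s$. Testing (12) against bounded continuous functions of the past shows that $W$ is a $(\mathcal G_s)$-Brownian motion.

The limit of $\hat{\mathbb X}^n$ is the Itô iterated integral. The limit $S_m$ of $S_m^n$ is therefore a sum of martingale differences, with $\mathbb ES_m=0$ and $\mathbb ES_m^2\le C$ uniformly in $m$.

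Let $\chi$ be truncation to $[-B,B]$, where $B$ exceeds the deterministic bound on $|M_I^n|$. Then $\chi(M^n_I)=M^n_I$ and $|\mathbb E\chi(S_m)|\le C/B$. Hence
$$\limsup_n|\mathbb EM_I^n|\le\mathbb E\big[2B\wedge C(1+K^W_I)^32^{-m\nu}\big]+C/B.$$
Let $m\to\infty$ and then $B\to\infty$.

*Step 2: sampled selectors.* For a selector $v^*$ and $\tau\in(0,1]$, define
$$U^\tau_t=v^*(j\tau,X_{j\tau})\quad\text{for }t\in[j\tau,(j+1)\tau).$$
This control is admissible. Since $\Lambda=b\cdot\nabla\psi+c-\mathsf h(x,\nabla\psi)$, the function $\Lambda$ is bounded, Lipschitz in $x$ and $\frac12$-Hölder in $t$, uniformly in $\zeta$. With $s=j\tau$, Lemma 3.1(a) gives
$$\mathbb E\Lambda(t,X_t,U^\tau_t)\le C\,\mathbb E\big[\tau^{1/2}+1\wedge|X_{st}|\big]\le C\,\mathbb E\big[1\wedge(1+K_{[s,t]})\tau^\beta\big].$$
The rough path norms are tight on bounded intervals. So the integral in (13) tends to zero with $\tau$, uniformly in $n$. Since $\Lambda\ge0$, we conclude that $V^{\xi^n}\to V^W$. Also $\mathcal J^{\xi^n}(x,v)\to\mathcal J^W(x,v)$ for every Lipschitz policy.

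*Step 3: removal of (A5).* By Lemma 3.1(a) and tightness, on each bounded time interval the state stays in a large ball with probability close to one, uniformly in $n$ and $U$. The same holds for (3). On that ball, approximate $c$ and $G$ uniformly by functions satisfying (A5), without increasing their sup norms. The discounted tail is uniformly small. All costs therefore change by an arbitrarily small amount, uniformly in $n$ and $U$. The two limits of Step 2 thus hold under (A1)–(A4), and they give (ii) and (iii). ∎

### 5.2 Rates of Convergence

**Theorem 5.3.** *Assume (A1)–(A5), and let the noise be $(\eta,\gamma)$-unpredictable. If $\gamma=1$, assume also $\psi\in\mathcal H^3$. For either criterion, every $x$, every selector $v^*$ and every $\tau\in(0,1]$,*
$$|V^\xi(x)-V^W(x)|\le C\eta,\qquad \mathcal R^\xi(x,U^\tau)\le C(\eta+\tau^\beta).$$
*Every admissible control satisfying $U_t=v^*(t,X_t)$ has regret at most $C\eta$. If $\gamma<1$, every Lipschitz policy $v$ that is $\delta$-optimal at $x$ has regret at most $\delta+C_v\eta$.*

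*Proof.* On $I_k$, Lemma 3.1 gives (8) for $e^{-\alpha t}\psi$ with $N=g=Ce^{-\alpha t_k}$. By Lemma 3.3, $|D(\psi,U)|\le C\eta$ for every admissible $U$. Since $\Lambda\ge0$, (13) gives $V^\xi\ge V^W-C\eta$.

The estimate in Step 2 above gives $\mathcal J^\xi(x,U^\tau)\le V^W(x)+C(\eta+\tau^\beta)$. This proves the regret bound and, on letting $\tau\to0$, the bound on the values. If $U_t=v^*(t,X_t)$, the integral in (13) vanishes. The last claim follows in the same way from (14). ∎

We now assume (A6). Put
$$F(x,y)=\frac{|x-y|^2}{1+|x-y|^2}.$$
Let $\mathcal A$ be the generator of two copies of (3), both controlled by $v^*$ and driven by the same $W$. The Itô coefficients of (3) under $v^*$ are bounded and Lipschitz. Moreover, $\nabla^2F$ is bounded, $|\nabla_xF|\le2(1\wedge|x-y|)$, and $(1\wedge|x-y|)^2\le2F$. Hence there is $\alpha_0\ge0$ with
$$\mathcal AF\le\alpha_0F.\tag{18}$$
In general $\alpha_0$ depends on $v^*$, and through it on $\alpha$. In $\mathsf M(\lambda,1)$ one can take $\alpha_0=0$.

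**Theorem 5.4.** *Assume (A1)–(A6), and let the noise be $(\eta,\gamma)$-unpredictable. If $\gamma=1$, assume also $\psi,\nabla\psi\in\mathcal H^3$. For the finite horizon cost, and for the discounted cost with $\alpha>\alpha_0$,*
$$\sup_x\mathcal R^\xi(x,v^*)\le C\eta^2.$$
*For the discounted cost with $\alpha\le\alpha_0$, the bound $C_\mu\eta^{2/(2-\mu)}$ holds for every $\mu\in(0,\alpha/\alpha_0)$.*

*Proof.* The regret is bounded, so we may assume $\eta\le1$. In the first two cases put $\mu=1$. Let $\alpha_1=\alpha/\mu$ for the discounted cost, and $\alpha_1=\alpha_0+1$ for the finite horizon cost. In all cases $\alpha_1>\alpha_0$ and $\alpha_1\ge\alpha$.

Let $X$ and $\bar X$ start at $x$ and be controlled by an arbitrary admissible $U$ and by $v^*$, respectively. Put
$$q_t=b(X_t,U_t)-b(X_t,v^*(t,X_t)).$$
In the notation of Lemma 3.4, $|a-\bar a|\le C\Delta+|q|$. By Theorem 2.1 and Jensen's inequality, $|q_t|^2\le C\Lambda(t,X_t,U_t)$. Define the finite nonnegative quantities
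$$\mathcal E^2=\mathbb E\int_0^Te^{-\alpha t}\Lambda(t,X_t,U_t)\,dt,\qquad d_k^2=\mathbb E\int_{I_k}(\Delta_t^2+|q_t|^2)\,dt,\qquad S^2=\sum_ke^{-\alpha_1t_k}d_k^2.$$

*Step 1: the trajectories are close.* Apply Lemma 3.4 to $e^{-\alpha_1t}F$ on each window. By the Cauchy–Schwarz inequality,
$$\sum_k\mathbb EM_{I_k}\le C\eta\sum_ke^{-\alpha_1t_k}d_k\le C\eta S.$$
On the other hand, $F\ge0$ and $F(x,x)=0$. The generator of the controlled pair, applied to $F$, is $\mathcal AF+q\cdot\nabla_xF$. By (18),
$$\sum_k\mathbb EM_{I_k}\ge\mathbb E\int_0^Te^{-\alpha_1t}\big[(\alpha_1-\alpha_0)F(X_t,\bar X_t)-2\Delta_t|q_t|\big]dt.$$
Since $\Delta^2\le2F$, these bounds give $S^2\le C\mathcal E^2+CS(\mathcal E+\eta)$. Hence $S\le C(\mathcal E+\eta)$.

*Step 2: the first order errors cancel.* Apply Lemma 3.4 to $e^{-\alpha t}(\psi(t,x)-\psi(t,y))$. This gives
$$|D(\psi,U)-D(\psi,v^*)|\le C\eta\sum_ke^{-\alpha t_k}d_k\le C\eta S^\mu.$$
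The last inequality is immediate for a finite horizon. In the discounted case, $d_k$ is bounded and $d_k\le e^{\alpha_1k/2}S$, so $d_k\le Cd_k^\mu\le Ce^{\alpha k/2}S^\mu$.

By (13) and Young's inequality,
$$\mathcal J^\xi(x,v^*)-\mathcal J^\xi(x,U)\le-\mathcal E^2+C\eta(\mathcal E+\eta)^\mu\le C\big(\eta^{2/(2-\mu)}+\eta^{1+\mu}\big).$$
Since $1+\mu\ge2/(2-\mu)$, taking the supremum over $U$ completes the proof. ∎

### 5.3 Application: Sharpness for Approximations to the Brownian

Propositions 4.2 and 4.3, combined with Theorems 5.3 and 5.4, give the first two rows of the table in the introduction. We now prove the lower bounds and the last row. Let $\mathbf e_1$ be the first coordinate vector.

**Theorem 5.5.** *Fix either criterion and $\kappa\in\{0,1\}$, and consider $\mathsf M(\mathbf e_1,\kappa)$.*

*(a) Put $\varrho=|H-\frac12|$ for fractional noise, and $\varrho=\sqrt\epsilon$ for the noises of Section 4.1. For small $\varrho$,*
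$$C^{-1}\varrho^{1+\kappa}\le\sup_x\mathcal R^\xi(x,0)\le C\varrho^{1+\kappa}.$$
*For $\kappa=0$, the error $\sup_x|V^\xi(x)-V^W(x)|$ is also of exact order $\varrho$.*

*(b) For the noises of Section 4.3, $\liminf_n\bar{\mathcal R}^{\xi^n}>0$. In particular, (5) fails for the optimal policy $v\equiv0$, for some $x$ and all small $\delta$.*

*Proof.* (a) Since $\psi$ is smooth and $\alpha_0=0$, the upper bounds follow from Theorems 5.3 and 5.4 with $\gamma=1$.

For the lower bound, let $\mathsf n$ be an $\mathcal F_t$-measurable standard normal variable, jointly Gaussian with $\xi$. Put $C_{tr}=\mathrm{Cov}(\xi^1_{tr},\mathsf n)$. Then
$$\mathbb E[e^{i\xi^1_{tr}}\sin\mathsf n]=i\,e^{-(1+\mathrm{Var}\,\xi^1_{tr})/2}\sinh C_{tr}.$$
Test $\Gamma_t$ against $e^{-i\xi_t^1}\sin\mathsf n$. If $C_{tr}$ has the same sign for all $r>t$, this gives
$$\mathbb E|\Gamma_t|\ge p\int_t^Te^{-\alpha r-(1+\mathrm{Var}\,\xi^1_{tr})/2}\,|C_{tr}|\,dr.\tag{19}$$
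Let $T_0=T\wedge1$. We bound $|C_{tr}|$ below for $t\in[T_0/4,T_0/2]$ and $r\in[3T_0/4,T_0]$.

For fractional noise, take $\mathsf n=t^{-H}\xi_t^1$. Then
$$C_{tr}=\tfrac12t^{-H}r^{2H}\big[1-(t/r)^{2H}-(1-t/r)^{2H}\big].$$
The bracket has the sign of $H-\frac12$ for all $r>t$. It vanishes at $H=\frac12$, and its derivative in $H$ is bounded below by a positive constant on the chosen ranges. So $|C_{tr}|\ge\varrho/C$ there.

For the other two noises, take $\mathsf n=\dot\xi^1_t/\|\dot\xi^1_t\|_2$. Then $C_{tr}\ge0$ for all $r>t$. For $r\ge t+\epsilon$, the mollified noise has $C_{tr}=\sqrt\epsilon/(2\|\phi\|_{L^2})$. For such $r$, the Wong–Zakai noise has $C_{tr}\ge\sqrt\epsilon/2$ whenever $t$ is in the first half of its cell.

In every case, (19) gives $\mathbb E|\Gamma_t|\ge\varrho/C$ on a subset of $[0,T_0]$ whose measure is bounded below. Now (15) and Jensen's inequality give $\bar{\mathcal R}^\xi\ge\varrho^{1+\kappa}/C$.

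Both $\mathcal J^\xi(y\mathbf e_1,0)=\mathrm{Re}[e^{iy}\mathbb EZ_T]$ and $V^W(y\mathbf e_1)=\cos y$ have average zero in $y$. So $V^W-V^\xi$ has average $\bar{\mathcal R}^\xi$, which proves the claim about the values.

(b) If $\bar{\mathcal R}^{\xi^n}\to0$ along a subsequence, Proposition 5.1 contradicts Proposition 4.4. The regrets are bounded, so the reverse Fatou lemma gives an $x$ with $\limsup_n\mathcal R^{\xi^n}(x,0)>0$. ∎

## 6 Conclusion

Convergence in the rough paths topology makes the cost of a fixed Lipschitz policy converge. For robustness against all admissible controls in every model satisfying (A1)–(A4), the additional requirement is exactly asymptotic unpredictability. Under (A5), the regret is at most linear in the predictability $\eta$. Under the hypotheses of Theorem 5.4, it is at most quadratic when $T<\infty$ or $\alpha>\alpha_0$.

Two endpoint questions are not settled here. For Wong–Zakai and mollified noise, we reach $\gamma=1$ only under extra smoothness of $\psi$. For discount rates $\alpha\le\alpha_0$, the bound of Theorem 5.4 is superlinear, but we do not claim that its exponent is optimal.

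## References

[Al] D. Aldous, *Weak Convergence and the General Theory of Processes*, unpublished monograph, 1981.

[ABG] A. Arapostathis, V. S. Borkar and M. K. Ghosh, *Ergodic Control of Diffusion Processes*, Cambridge University Press, 2012.

[BBBE] J. Backhoff-Veraguas, D. Bartl, M. Beiglböck and M. Eder, Adapted Wasserstein distances and stability in mathematical finance, *Finance Stoch.* 24 (2020).

[BS] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[Da] A. M. Davie, Differential equations driven by rough paths: an approach via discrete approximation, *Appl. Math. Res. Express* (2008).

[DFG] J. Diehl, P. K. Friz and P. Gassiat, Stochastic control with rough paths, *Appl. Math. Optim.* 75 (2017).

[DM] H. Dym and H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*, Academic Press, 1976.

[FGPT] F. Flandoli, G. Guatteri, U. Pappalettera and G. Tessitore, On approximations of stochastic optimal control problems with an application to climate equations, arXiv:2411.16491.

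[FH] P. K. Friz and M. Hairer, *A Course on Rough Paths*, 2nd ed., Springer, 2020.

[FV] P. K. Friz and N. B. Victoir, *Multidimensional Stochastic Processes as Rough Paths*, Cambridge University Press, 2010.

[GT] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[KR] H. J. Kushner and W. J. Runggaldier, Nearly optimal state feedback controls for stochastic systems with wideband noise disturbances, *SIAM J. Control Optim.* 25 (1987).

[LSU] O. A. Ladyženskaja, V. A. Solonnikov and N. N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, 1968.

[Le] K. Lê, A stochastic sewing lemma and applications, *Electron. J. Probab.* 25 (2020).

[LK] R. H. Leon and A. D. Kara, Discrete-time stochastic control beyond i.i.d. noise, arXiv:2611.14088.

[PSY] S. Pradhan, Z. Selk and S. Yüksel, Robustness of optimal controlled diffusions with near-Brownian noise via rough paths theory, arXiv:2310.09967.

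[RT] A. Richard and D. Talay, Lipschitz continuity in the Hurst parameter of functionals of stochastic differential equations driven by a fractional Brownian motion, arXiv:1605.03475.
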